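# The Minimax Risk of Mediated Uncoupled Learning for Every Bregman Divergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Mediated uncoupled learning (MU-learning) estimates $\mathbf E[Y\mid X]$ from $n$ samples of $(X,U)$ and $n'$ separate samples of $(U,Y)$. For Bregman losses, Yamane et al. (2023) proved two excess risk bounds. One needs a curvature assumption, the other contains a bias term, and neither decays faster than the inverse square root of the sample size. We determine the minimax excess risk over finite models of a given size, including its leading constant. It is the value of a one-sample optimization problem with two mutual information constraints. Our upper and lower bounds are non-asymptotic and require neither curvature nor a bounded gradient. For the unclipped cross-entropy loss on $k$ labels, with large classes $\mathcal H_{\rm x}$ for $\mathbf E[Y\mid X]$ and $\mathcal H_{\rm u}$ for $\mathbf E[Y\mid U]$, the minimax risk is
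$$(1+o(1))\min\Big\{\log k,\ \frac{\log|\mathcal H_{\rm x}|}{\min(n,n')}+\frac{\log|\mathcal H_{\rm u}|}{n+n'}\Big\}$$
whenever $n\le n'$ or $\log|\mathcal H_{\rm x}|=o(\log|\mathcal H_{\rm u}|)$.

## 1 INTRODUCTION

In MU-learning (Yamane et al., 2021), an input $X$ and an output $Y$ are never observed together. Each is observed with a mediating variable $U$. The usual approach fits a *teacher* that predicts $Y$ from $U$, and then a *student* that predicts the teacher's output from $X$.

Yamane et al. (2023) extended this approach to Bregman divergences and bounded its excess risk. Their bounds do not show how well the problem can be solved, or how the answer depends on the loss. The central difficulty is that the law of $(X,U)$ is unknown and unrestricted. The two samples therefore carry overlapping information about the teacher and the student, and a sharp analysis has to account for this overlap.

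**Our contributions:** (i) We give a formula for the minimax excess risk under a general Bregman divergence, together with an estimator that attains it and a matching lower bound (Theorem 5.1 and Corollary 5.2). (ii) We evaluate the formula exactly for the cross-entropy loss, and up to constants for power losses (Theorem 5.3). (iii) For two separately specified classes, we obtain the minimax risk within a factor of two in general. We obtain its exact constant when the teacher class is much larger, and for the cross-entropy loss when $n\le n'$ (Corollary 5.4).

The results are statistical. The estimator is not computationally efficient.

## 2 PROBLEM SETUP

Let $\mathcal Y$ be a compact subset of the Euclidean unit ball of $\mathbb R^k$ with at least two points. Let $K$ be its convex hull and $K^\circ$ the relative interior of $K$. Let $\phi:K\to\mathbb R$ be continuous, strictly convex, and differentiable on $K^\circ$. Its Bregman divergence is
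$$\ell_\phi(y,q)=\phi(y)-\phi(q)-\langle\nabla\phi(q),y-q\rangle,\qquad y\in K,\ q\in K^\circ .$$
This loss may be unbounded. We write $\omega$ for the least concave nondecreasing modulus of continuity of $\phi$.

The learner receives $n$ samples of $(X,U)$ and $n'$ samples of $(U,Y)$, all independent, from the marginals of an unknown law $P$. It returns a possibly random function $\widehat h:\mathcal X\to K^\circ$. With $f_P(X)=\mathbf E_P[Y\mid X]$, its expected excess risk is
$$\mathcal E_P(\widehat h)=\mathbf E\,\ell_\phi(f_P(X),\widehat h(X)).$$

**Definition 2.1 (Model).** A model is a finite set $\mathcal H$ of pairs $(a,b)$ of measurable functions, consisting of a student $a:\mathcal X\to K$ and a teacher $b:\mathcal U\to K$. For $\eta\ge0$, let $\mathcal P_\eta(\mathcal H)$ be the set of laws $P$ such that, for some $(a,b)\in\mathcal H$,
$$\|f_P(X)-a(X)\|_{L^2(P)}\le\eta,\qquad \|\mathbf E_P[Y\mid X,U]-b(U)\|_{L^2(P)}\le\eta. \tag{1}$$

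The case $\eta=0$ says that $\mathbf E[Y\mid X,U]=\mathbf E[Y\mid U]$ and that the model is well specified. These are Assumptions (i) and (iii) of Yamane et al. (2023). A positive $\eta$ allows violations of both, and covers infinite classes through their uniform $\eta$-nets.

**Definition 2.2 (Minimax risk).** For $0<d_{\rm x}\le d$, let
$$R_\phi(d_{\rm x},d)=\sup_{\mathcal X,\mathcal U,\mathcal H}\ \inf_{\widehat h}\ \sup_{P\in\mathcal P_0(\mathcal H)}\mathcal E_P(\widehat h),$$
where $\mathcal H$ has at most $e^{d_{\rm x}}$ distinct students and at most $e^d$ pairs. Define $R^\times_\phi(d_{\rm x},d_{\rm u})$ in the same way, with the supremum over products $\mathcal H_{\rm x}\times\mathcal H_{\rm u}$ such that $|\mathcal H_{\rm x}|\le e^{d_{\rm x}}$ and $|\mathcal H_{\rm u}|\le e^{d_{\rm u}}$.

Logarithms are natural and $I$ denotes mutual information. Throughout,
$$n_-=\min(n,n'),\qquad n_+=\max(n,n'),\qquad \rho=1-\tfrac12\sqrt{1/n+1/n'}.$$

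## 3 EXISTING METHODS

### 3.1 2Step-BregMU and Joint-BregMU

Theorem 5.1 of Yamane et al. (2023) concerns two successive empirical risk minimizations. It assumes a bounded loss, a Lipschitz $\phi$, and a two-sided curvature condition, Assumption (v), which determines an exponent $\kappa\le1$. With the standard Rademacher estimates for finite classes, its bound contains the terms
$$(d_{\rm u}/n')^{\kappa/2}+\sqrt{(d_{\rm x}+d_{\rm u})/n}. \tag{2}$$
For the cross-entropy loss, the exponents verified there give $\kappa=1/2$, provided that all predicted probabilities are bounded away from zero. Their Theorem 5.2, for a joint objective, does without the curvature condition but has a bias that need not vanish.

### 3.2 Related Analyses

Two-stage learning has localized upper bounds under curvature conditions (Foster and Syrgkanis, 2023; Xia and Wainwright, 2024). Orthogonal corrections make teacher errors enter at second order (Dao et al., 2021; Foster and Syrgkanis, 2023). Jin and Rothenhäusler (2023) use such corrections for linear regression from pairwise observations. The product form of Eq. (8) below is related to this effect. These works do not characterize the minimax risk for a general $\phi$.

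For paired data, Xu and Raginsky (2022) and Hafez-Kolahi et al. (2023) bound the excess risk through one conditional mutual information; see also Yang and Barron (1999). Section 5.2 shows that reducing MU-learning to this one quantity can lose a polynomial factor.

Our estimator adapts exploration by optimization (Lattimore and György, 2021) and its belief-update form (Xu and Zeevi, 2023). Our lower bound uses superposition codebooks (Cover, 1972) and likelihood ratio arguments from soft covering (Wyner, 1975; Han and Verdú, 1993). To our knowledge, the resulting characterization of MU-learning is new.

## 4 PROPOSED METHOD

The method, *Seq-BregMU*, interleaves the two samples at random. It maintains weights on students, on pairs and on teachers, and updates them by solving a convex problem that involves a single observation.

### 4.1 Rounding and Multipliers

Fix a model, $\eta\ge0$ and $\delta>0$. Choose a measurable map $\pi:K\to K$ with finite range such that $\|\pi(y)-y\|\le\delta$ and $\pi(\mathcal Y)\subseteq\mathcal Y$. Put
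$$\bar x=(\pi(a(x)))_a,\qquad \bar u=(\pi(b(u)))_b,\qquad \bar y=\pi(y).$$
The rounded observations $O=(\bar X,\bar U)$ and $O'=(\bar U,\bar Y)$ take finitely many values. We regard their alphabets as disjoint. Choose also a finite set $Q\subset K^\circ$ with $\min_{q\in Q}\ell_\phi(y,q)\le\delta$ for all $y\in K$ (Lemma A.1).

A *candidate* is a triple $c=(P,a,b)$ with $(a,b)\in\mathcal H$ that satisfies Eq. (1). Its three labels are $z_1=a$, $z_2=(a,b)$ and $z_3=b$. Let $(d_1,d_2,d_3)=(d_{\rm x},d,d_{\rm u})$ be positive numbers such that $z_j$ takes at most $e^{d_j}$ values.

For a finitely supported prior $\nu$ on candidates, draw $c\sim\nu$ and then $(X,U,Y)\sim P$. Define
$$r(\nu)=\mathbf E\phi(f_P(X))-\mathbf E\phi(\mathbf E[f_P(X)\mid\bar X]),\qquad C_j(\nu)=nI(z_j;O)+n'I(z_j;O'),$$
$$g(\lambda)=\sup_\nu\Big\{r(\nu)-\sum_j\lambda_jC_j(\nu)\Big\}.$$
Choose $\lambda\in[0,\infty)^3$ that minimizes $g(\lambda)+\sum_j\lambda_jd_j/\rho$ to within $\delta$. Then choose $\delta'\in(0,1)$ with $(n+n')\sum_j\lambda_j\log\frac1{1-\delta'}\le\delta$. None of these choices uses the data.

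### 4.2 Sequential MU-Learning with Bregman Divergences (Seq-BregMU)

A *state* $p=(p_1,p_2,p_3)$ consists of positive probability vectors on the three label sets. A *move* $\mathsf m$ consists of:

- a randomized map $q$ from rounded inputs to $Q$;
- for every rounded observation $o$, a next state $p^o$, each of whose vectors is at least $\delta'$ times the uniform vector.

Define
$$\Phi_p(\mathsf m,c)=\mathbf E_P\,\ell_\phi(f_P(X),q(\bar X))-\sum_j\lambda_j\,\mathbf E_P\Big[n\log\frac{p_j^{O}(z_j)}{p_j(z_j)}+n'\log\frac{p_j^{O'}(z_j)}{p_j(z_j)}\Big].$$
The moves form a compact convex set on which $\Phi_p(\cdot,c)$ is continuous and convex. Let $\mathsf m(p)$ be a minimizer of $\sup_c\Phi_p(\cdot,c)$.

Call a word $\sigma$ in the letters $\mathrm x,\mathrm y$ *admissible* if it has at most $n$ letters $\mathrm x$ and at most $n'$ letters $\mathrm y$. The empty word is admissible. Put $\alpha=n/(n+n')$ and $w(\sigma)=\alpha^{\#\mathrm x}(1-\alpha)^{\#\mathrm y}$.

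**Algorithm 1 (Seq-BregMU).**

1. Draw an admissible word $\sigma$ with probability proportional to $w(\sigma)$. Let $p$ be the uniform state.
2. For each letter of $\sigma$, round the next unused $(X,U)$-sample if the letter is $\mathrm x$, and the next unused $(U,Y)$-sample otherwise. Call the result $o$, and replace $p$ by the state $p^o$ of $\mathsf m(p)$.
3. Return $x\mapsto q(\bar x)$, where $q$ is the map of $\mathsf m(p)$ for the final state $p$.

## 5 THEORETICAL ANALYSIS

### 5.1 The Minimax Risk

**Definition 5.1 (Scheme).** A scheme is a tuple $(W,A,B,X,U,Y)$ of finite-valued random variables, with $Y\in\mathcal Y$, such that $X$ and $Y$ are independent given $(W,A,B,U)$. Its value is
$$J=\mathbf E\phi(\mathbf E[Y\mid W,X,A])-\mathbf E\phi(\mathbf E[Y\mid W,X]).$$
The cost of a variable $Z$ is
$$C(Z)=n\,I(Z;X,U\mid W)+n'\,I(Z;U,Y\mid W).$$
We define
$$V_\phi(d_{\rm x},d)=\sup\{J:\ C(A)\le d_{\rm x},\ C(A,B)\le d\}, \tag{3}$$
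where the supremum is over all schemes.

Here $A$ and $B$ represent what is unknown about the student and the teacher, and $W$ represents what is known. We also use the value of information in the sense of Stratonovich (1965),
$$\Omega_\phi(t)=\sup\{\mathbf E\phi(\mathbf E[Y\mid W,Z])-\mathbf E\phi(\mathbf E[Y\mid W]):\ I(Z;Y\mid W)\le t\},$$
where $(W,Z,Y)$ is finite-valued and $Y\in\mathcal Y$.

Choosing one of several schemes at random and recording the choice in $W$ averages their values and costs. The constant scheme has value and costs zero. Hence $V_\phi$ is nondecreasing and concave, and
$$V_\phi(sd_{\rm x},sd)\ge sV_\phi(d_{\rm x},d)\qquad(0<s\le1). \tag{4}$$
The same statements hold for $\Omega_\phi$.

**Theorem 5.1 (Minimax excess risk).** *Let $n,n'\ge1$ and $0<d_{\rm x}\le d$.*

*(a) Let $\mathcal H$ have at most $e^{d_{\rm x}}$ students, $e^{d_{\rm u}}$ teachers and $e^d$ pairs. For all $\eta\ge0$ and $\varepsilon>0$, Seq-BregMU with sufficiently small $\delta$ satisfies*
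$$\sup_{P\in\mathcal P_\eta(\mathcal H)}\mathcal E_P(\widehat h)\le\frac1\rho\min\Big\{V_\phi(d_{\rm x},d),\ \Omega_\phi\Big(\frac{d_{\rm x}}n+\frac{d_{\rm u}}{n'}\Big)\Big\}+2\omega(2\eta)+\varepsilon .$$

*(b) For every $\varepsilon\in(0,1)$ there is a constant $C_\varepsilon$, depending only on $\varepsilon$, such that*
$$(1-\varepsilon)V_\phi(d_{\rm x},d)-C_\varepsilon\,\omega\Big(\frac1n+e^{-d_{\rm x}/C_\varepsilon}\Big)\ \le\ R_\phi(d_{\rm x},d)\ \le\ \frac{V_\phi(d_{\rm x},d)}\rho . \tag{5}$$

The upper bounds are proved in Appendix B and the lower bound in Appendix C. For the upper bounds, the random interleaving makes the information gains from both samples telescope together. For the lower bound, we turn an arbitrary scheme into a learning problem whose inputs contain random codebooks for $A$ and $B$. The two constraints in Eq. (3) then prevent the data from identifying the student.

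Call $\phi$ *log-Lipschitz* if $\omega(s)=O(s\log(1/s))$ as $s\to0$. This includes the negative entropy on the whole simplex. It also includes every finite convex function on $\mathbb R^k$, and hence every generator in Definition 2.1 of Yamane et al. (2023).

**Corollary 5.2 (Exact asymptotics).** *Fix $\mathcal Y$ and $\phi$, and let $n_-\to\infty$ and $d_{\rm x}\to\infty$. Then $R_\phi-V_\phi\to0$. If $\phi$ is log-Lipschitz and $d_{\rm x}/\log n\to\infty$, then*
$$R_\phi(d_{\rm x},d)=(1+o(1))\,V_\phi(d_{\rm x},d).$$

The ratios $n/n'$, $d/d_{\rm x}$ and $d/n$ may tend to any limit. The proof is in Appendix E.

### 5.2 Examples with Different Bregman Divergences

**Theorem 5.3 (Evaluation of the formula).** *Put $t=d_{\rm x}/n_-+(d-d_{\rm x})/(n+n')$.*

*(a) For every $\phi$,*
$$\Omega_\phi(d_{\rm x}/n_-)\le V_\phi(d_{\rm x},d)\le\Omega_\phi(t). \tag{6}$$

*(b) Cross-entropy loss. If $\mathcal Y$ consists of the $k$ one-hot vectors and $\phi(y)=\sum_jy_j\log y_j$, then*
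$$V_\phi(d_{\rm x},d)=\min\{t,\log k\}. \tag{7}$$

*(c) Smooth losses. Suppose that $\ell_\phi(y,q)\le L\|y-q\|^\gamma$ for some $\gamma\in[1,2]$, and put*
$$\Gamma=\sqrt{\frac{2d_{\rm x}}{n_-}}+4\sqrt{\frac d{n_+}}\,\min\Big\{1,\frac d{n_-}\Big\}^{1/\gamma-1/2}. \tag{8}$$
*Then $V_\phi(d_{\rm x},d)\le L\Gamma^\gamma$. The risk in Theorem 5.1(a) is also at most $L(\Gamma+2\eta)^\gamma/\rho+\varepsilon$.*

*(d) Power losses. Let $\mathcal Y=[-1,1]$ and $\phi(y)=|y|^\gamma$ with $1<\gamma\le2$. If $d_{\rm x}\le n_-$ and $d\le n_+$, then $V_\phi(d_{\rm x},d)$ is within absolute constant factors of $\Gamma^\gamma$.*

The proof is in Appendix D. In Eq. (7), the teacher's share $d-d_{\rm x}$ is divided by the pooled sample size $n+n'$. For this term, an unlabeled pair $(X,U)$ is worth exactly as much as a labeled pair $(U,Y)$.

For $n=n'$, part (d) gives the order $(d_{\rm x}/n)^{\gamma/2}+d/n$. In contrast, $\Omega_\phi(t)$ has order at least $(d/n)^{\gamma/2}$. Thus the upper bound in Eq. (6) is polynomially loose when $\gamma<2$ and the teacher class is large, and the two constraints in Eq. (3) have to be kept separate.

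### 5.3 Two Separately Specified Classes

**Corollary 5.4.** *Fix $\mathcal Y$ and a log-Lipschitz $\phi$. Let $n_-\to\infty$ and $\min(d_{\rm x},d_{\rm u})/\log n\to\infty$.*

*(a) If $d_{\rm x}\le d_{\rm u}$, then*
$$1-o(1)\le \frac{R^\times_\phi(d_{\rm x},d_{\rm u})}{V_\phi(d_{\rm x},d_{\rm u})}\le1+\frac{d_{\rm x}}{d_{\rm u}}+o(1).$$

*(b) If $d_{\rm u}\le d_{\rm x}$, then*
$$\frac12-o(1)\le\frac{R^\times_\phi(d_{\rm x},d_{\rm u})}{\Omega_\phi(d_{\rm x}/n+d_{\rm u}/n')}\le1+o(1).$$

*(c) For the cross-entropy loss, if $n\le n'$ or $d_{\rm x}=o(d_{\rm u})$, then*
$$R^\times_\phi(d_{\rm x},d_{\rm u})=(1+o(1))\min\Big\{\log k,\ \frac{d_{\rm x}}{n_-}+\frac{d_{\rm u}}{n+n'}\Big\}.$$

The proof is in Appendix E.

### 5.4 Discussions on the Assumptions

Theorem 5.1 does not use the bounded loss, Lipschitz or curvature assumptions of Yamane et al. (2023). It retains bounded outputs.

Pinsker's inequality gives $\Omega_\phi(t)\le\omega(\sqrt{2t})$. For finite classes and Lipschitz $\phi$, our bound is therefore never of larger order than Eq. (2), and it has no bias. When $n=n'$, it improves to $O(\sqrt{d_{\rm x}/n}+d_{\rm u}/n)$ for every Lipschitz $\phi$. For the cross-entropy loss, the term $(d_{\rm u}/n')^{1/4}$ is replaced by $d_{\rm u}/(n+n')$.

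There are three qualifications. First, our guarantees concern a new estimator and hold in expectation. Second, they use cardinalities or covering numbers rather than distribution-dependent Rademacher complexities. Third, optimality refers to the worst model of a given size, so a particular model may be easier.

## 6 CONCLUSION

The minimax excess risk of MU-learning is given by the one-sample problem in Eq. (3), and a sequential estimator attains it. Two questions remain open. One is to close the factor of at most two in Corollary 5.4(a) and (b). The other is to attain these bounds efficiently for structured models.

## A Properties of Bregman Divergences

Let $F$ be $K$-valued, let $\mathcal G$ be a $\sigma$-field, and put $\bar F=\mathbf E[F\mid\mathcal G]$. For any $\mathcal G$-measurable $q\in K^\circ$, conditioning on $\mathcal G$ gives the standard identity
$$\mathbf E\,\ell_\phi(F,q)=\mathbf E\phi(F)-\mathbf E\phi(\bar F)+\mathbf E\,\ell_\phi(\bar F,q). \tag{9}$$

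**Lemma A.1.** *For every $\delta>0$ there is a finite $Q\subset K^\circ$ with $\min_{q\in Q}\ell_\phi(y,q)\le\delta$ for all $y\in K$.*

*Proof.* Fix $y_0\in K^\circ$ and put $q_s=(1-s)y+sy_0$. Then $y-q_s=-\frac s{1-s}(y_0-q_s)$, so convexity gives
$$\ell_\phi(y,q_s)\le\phi(y)-\phi(q_s)+\tfrac s{1-s}\big(\phi(y_0)-\phi(q_s)\big).$$
The right side tends to zero as $s\downarrow0$. Hence the relatively open sets $\{y:\ell_\phi(y,q)<\delta\}$, for $q\in K^\circ$, cover the compact set $K$. ∎

## B Excess Risk Bound for Seq-BregMU

We may assume that a candidate exists. Let
$$\Psi=\sup\{\mathbf E\,r(\nu_W):\ \mathbf E\,C_j(\nu_W)\le d_j/\rho\ \text{ for } j=1,2,3\},$$
where $W$ is finite-valued and each $\nu_w$ is a finitely supported prior on candidates.

**Lemma B.1.** *For every $P\in\mathcal P_\eta(\mathcal H)$, we have $\mathcal E_P(\widehat h)\le\Psi+3\delta$.*

*Proof.* **One step.** We use the following form of the minimax theorem of Fan (1953). Suppose that a real function is continuous and convex in a variable ranging over a compact convex set, and affine in a variable ranging over a convex set. Then the minimum over the first variable and the supremum over the second commute. Thus
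$$\min_{\mathsf m}\sup_c\Phi_p(\mathsf m,c)=\sup_\nu\min_{\mathsf m}\mathbf E_{c\sim\nu}\Phi_p(\mathsf m,c).$$

Given $\nu$, Eq. (9) and Lemma A.1 provide a map $q$ with expected loss at most $r(\nu)+\delta$. Let $p_j^o$ be the mixture of the posterior of $z_j$ given $o$ and the uniform vector, with weights $1-\delta'$ and $\delta'$. Then
$$\mathbf E\log\frac{p_j^O(z_j)}{p_j(z_j)}\ge\log(1-\delta')+I(z_j;O)+\mathrm{KL}(\nu_{z_j}\|p_j),$$
and likewise for $O'$. Consequently, for every state $p$ and candidate $c$,
$$\Phi_p(\mathsf m(p),c)\le g(\lambda)+2\delta. \tag{10}$$

**Telescoping.** Fix a candidate $c=(P,a,b)$. For the analysis, append one extra observation to each sample. Let $\mathcal E(\sigma)$ be the expected excess risk after reading $\sigma$. Let $G(\sigma)\le0$ be the expectation of $\sum_j\lambda_j\log p_j(z_j)$ at that time. The next observation of either kind is independent of the current state. For admissible $\sigma$, Eq. (10) therefore gives
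$$\mathcal E(\sigma)\le g(\lambda)+2\delta+(n+n')\big[\alpha G(\sigma\mathrm x)+(1-\alpha)G(\sigma\mathrm y)-G(\sigma)\big].$$

Multiply by $w(\sigma)$ and sum over admissible words. These words are closed under taking prefixes, so the $G$-term of every nonempty admissible word cancels. The remaining $G$-terms sum to at most $-G(\emptyset)\le\sum_j\lambda_jd_j$. Writing $w_{\rm tot}$ for the total weight of the admissible words, we get
$$\mathcal E_P(\widehat h)\le g(\lambda)+2\delta+\frac{n+n'}{w_{\rm tot}}\sum_j\lambda_jd_j .$$

To bound $w_{\rm tot}$, generate the two letters by independent Poisson processes of rates $n$ and $n'$. A word $\sigma$ is visited with probability $w(\sigma)$ and is then held for mean time $1/(n+n')$. Let $\tau$ and $\tau'$ be the $n$-th and $n'$-th arrival times of the respective processes. They have mean one and variances $1/n$ and $1/n'$. The word stays admissible at least until $\min(\tau,\tau')$, so
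$$\frac{w_{\rm tot}}{n+n'}\ge\mathbf E\min(\tau,\tau')=1-\tfrac12\mathbf E|\tau-\tau'|\ge\rho .$$

**Duality.** The attainable vectors $(\mathbf Er,\mathbf EC_1,\mathbf EC_2,\mathbf EC_3)$ form a convex set with bounded first coordinate. A point-mass prior has zero costs, so Slater's condition holds. Lagrange duality gives
$$\inf_{\lambda\ge0}\Big\{g(\lambda)+\sum_j\lambda_jd_j/\rho\Big\}=\Psi .$$
The choice of $\lambda$ completes the proof. ∎

*Proof of Theorem 5.1(a).* Take a feasible mixture in the definition of $\Psi$. Draw $W$, then $(P,A,B)\sim\nu_W$, then $(X,U,Y)\sim P$. Let $\mathcal G$ be generated either by $(W,A,B,\bar U)$ or by $(W,B,\bar U)$. Using fresh randomness, draw $\widetilde Y$ from the conditional law of $\bar Y$ given $\mathcal G$. Put $F=\mathbf E[\widetilde Y\mid W,A,\bar X]$. We claim that, for both choices of $\mathcal G$,
$$\|f_P(X)-F\|_{L^2}\le2\eta+4\delta. \tag{11}$$

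Let $M=\mathbf E[\bar Y\mid W,A,B,\bar X,\bar U]$. By Eq. (1), $M$ is within $\eta+2\delta$ in $L^2$ of the $\mathcal G$-measurable variable $\pi(B(U))$. Conditional expectation is an orthogonal projection, so
$$\|M-\mathbf E[M\mid\mathcal G]\|_{L^2}\le\eta+2\delta .$$
Conditioning on $(W,A,\bar X)$ shows that $F$ is within $\eta+2\delta$ of $\mathbf E[\bar Y\mid W,A,\bar X]$. Hence $F$ is within $\eta+3\delta$ of
$$\mathbf E[Y\mid W,A,\bar X]=\mathbf E[f_P(X)\mid W,A,\bar X].$$
This last variable is within $\eta+\delta$ of $f_P(X)$, because $\pi(A(X))$ is a function of $(A,\bar X)$ within that distance. This proves Eq. (11).

By Eq. (11) and the concavity of $\omega$,
$$\mathbf E\,r(\nu_W)\le J+2\omega(2\eta+4\delta),\qquad\text{where } J=\mathbf E\phi(F)-\mathbf E\phi(\mathbf E[F\mid W,\bar X]).$$

For the first choice of $\mathcal G$, the tuple $(W,A,B,\bar X,\bar U,\widetilde Y)$ is a scheme of value $J$. Its costs are $C(A)=\mathbf EC_1(\nu_W)$ and $C(A,B)=\mathbf EC_2(\nu_W)$. By Eq. (4), $J\le V_\phi(d_{\rm x},d)/\rho$.

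For the second choice, the chain rule and data processing give
$$I(A;\widetilde Y\mid W,\bar X)\le I(A;\bar U\mid W,\bar X)+I(B;\widetilde Y\mid W,\bar U)\le\frac1\rho\Big(\frac{d_{\rm x}}n+\frac{d_{\rm u}}{n'}\Big).$$
Thus $J\le\Omega_\phi(d_{\rm x}/n+d_{\rm u}/n')/\rho$.

Apply Lemma B.1 and take $\delta$ small. The upper bound in Eq. (5) follows by setting $\eta=0$. ∎

## C Minimax Lower Bound

We prove the following statement about individual schemes.

**Proposition C.1.** *For $\varepsilon\in(0,1/37)$ there is a constant $C'_\varepsilon\ge2e$, depending only on $\varepsilon$, with the following property. Let $C'_\varepsilon\le d_{\rm x}\le d$. Let a scheme have value $J$ and costs*
$$C(A)\le(1-2\varepsilon)d_{\rm x},\qquad C(A,B)\le(1-2\varepsilon)d .$$
*Then there are a model on finite spaces, with at most $e^{d_{\rm x}}$ students and $e^d$ pairs, and a prior on $\mathcal P_0(\mathcal H)$, under which every learner has average excess risk at least*
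$$(1-35\varepsilon)J-C'_\varepsilon\,\omega\big(1/n+e^{-d_{\rm x}/C'_\varepsilon}\big).$$
*If $U=Y$ in the scheme, the model can be chosen with a single teacher.*

For $d_{\rm x}\ge C'_\varepsilon$, this proposition and Eq. (4) give the lower bound in Eq. (5) with $37\varepsilon$ in place of $\varepsilon$. For $d_{\rm x}<C'_\varepsilon$ that bound is trivial, since $V_\phi\le\omega(2)\le2e\,\omega(1/e)$. Rescaling $\varepsilon$ proves Theorem 5.1(b).

### C.1 Choosing the Number of Blocks

The log-likelihood ratios of an arbitrary scheme need not concentrate. We will split the unknown parameter into $m$ independent blocks, and choose $m$ so that ratios comparable to the size of a block contribute little.

Put $\psi(v)=v-1+e^{-v}\ge0$. If $\mathbf Ee^{-\iota}\le1$, then $\mathbf E\psi(\iota)\le\mathbf E\iota$. Moreover,
$$v\le2\psi(v)\quad(v\ge2),\qquad v^2\le3\tau\psi(v)\quad(v\le\tau,\ \tau\ge2). \tag{12}$$
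The second inequality follows from the first on $[2,\tau]$, and from $\psi(v)\ge v^2/6$ on $(-\infty,2]$.

**Lemma C.2.** *There is an integer $m_\varepsilon$ with the following property. For $j=1,2$, let $(\iota_{j,i})_i$ be finitely many independent finite-valued variables such that*
$$\mathbf Ee^{-\iota_{j,i}}\le1,\qquad\sum_i\mathbf E\iota_{j,i}\le(1-2\varepsilon)d_j,\qquad d_j\ge2\varepsilon^{-3}m_\varepsilon .$$
*Then there is an integer $m\le m_\varepsilon$ such that, for independent Bernoulli$(1/m)$ variables $s_i$ that are independent of the $\iota_{j,i}$,*
$$\Pr\Big[\sum_is_i\iota_{j,i}>(1-\varepsilon)\frac{d_j}m\Big]\le16\varepsilon\qquad(j=1,2).$$

*Proof.* Consider $m=\lceil\varepsilon^{-4}\rceil^r$ for $r=1,\dots,\lceil4/\varepsilon^2\rceil$, and let $m_\varepsilon$ be the largest of these values. For fixed $j$, the intervals
$$\mathcal I_{j,m}=\big(\varepsilon^3d_j/m,\ d_j/(\varepsilon m)\big]$$
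are disjoint and lie in $[2,\infty)$. By Eq. (12),
$$\sum_m\sum_{j=1}^2\frac1{d_j}\sum_i\mathbf E\big[\iota_{j,i}\mathbf 1\{\iota_{j,i}\in\mathcal I_{j,m}\}\big]\le4 .$$
Choose an $m$ whose term in this sum is at most $\varepsilon^2$. Fix $j$ and split the selected variables into three groups.

- *Above the interval.* By Eq. (12), such a variable exists with probability at most $\frac1m\cdot\frac{2d_j}{d_j/(\varepsilon m)}=2\varepsilon$.
- *Inside the interval.* Their sum has mean at most $\varepsilon^2d_j/m$. It exceeds $\varepsilon d_j/(2m)$ with probability at most $2\varepsilon$.
- *Below the interval.* Their sum has mean at most $(1-2\varepsilon)d_j/m$, since only positive terms were removed. By Eq. (12), its variance is at most $3\varepsilon^3(d_j/m)^2$. It exceeds its mean by $\varepsilon d_j/(2m)$ with probability at most $12\varepsilon$.

A union bound completes the proof. ∎

### C.2 Proof of Proposition C.1

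Write the scheme as $(W,A,B,X_0,U_0,Y)$ and its conditional probabilities as $p(\cdot\mid\cdot)$. Take $n+n'$ independent copies. Let $O_i$ be $(X_0,U_0)$ in the first $n$ copies and $(U_0,Y)$ in the others. Put
$$\iota_{1,i}=\log\frac{p(O_i\mid W_i,A_i)}{p(O_i\mid W_i)},\qquad\iota_{2,i}=\log\frac{p(O_i\mid W_i,A_i,B_i)}{p(O_i\mid W_i)}.$$
These satisfy $\mathbf Ee^{-\iota_{j,i}}\le1$, and their means sum to $C(A)$ and $C(A,B)$, respectively. Require $C'_\varepsilon\ge2\varepsilon^{-3}m_\varepsilon$, and take $m$ from Lemma C.2 with $(d_1,d_2)=(d_{\rm x},d)$.

**The model.** Set $M=\lfloor e^{d_{\rm x}/m}\rfloor$ and $N=\lfloor e^{d/m}/M\rfloor$. Then $M\ge e^{d_{\rm x}/m}/2$ and $MN\ge e^{d/m}/2$. The parameter $(\theta_l,\beta_l)_{l\le m}$ has the uniform prior on $([M]\times[N])^m$. Given the parameter, generate each observation afresh as follows.

1. Draw a uniform block $S\in[m]$ and, independently, $W$.
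2. Draw a table $T=(A_\theta)_{\theta\le M}$ with independent entries from $p(a\mid W)$.
3. Draw a table $T'=(B_{\theta\beta})_{\theta\le M,\beta\le N}$ with conditionally independent entries from $p(b\mid W,A_\theta)$.
4. Draw $(X_0,U_0,Y)$ from $p(\cdot\mid W,A_{\theta_S},B_{\theta_S\beta_S})$.
5. Set $X=(S,W,T,X_0)$ and $U=(S,W,T,T',U_0)$.

Let $F(w,a,x_0)$ and $H(w,a,b,u_0)$ be the conditional means of $Y$ in the scheme, extended by points of $K$ on null events. By the conditional independence in Definition 5.1,
$$\mathbf E[Y\mid X]=F(W,A_{\theta_S},X_0),\qquad\mathbf E[Y\mid X,U]=H(W,A_{\theta_S},B_{\theta_S\beta_S},U_0).$$
The second expression is a function of $U$, so Eq. (1) holds with $\eta=0$. The first does not involve the $\beta_l$. There are thus at most $M^m\le e^{d_{\rm x}}$ students and $(MN)^m\le e^d$ pairs. If $U_0=Y$, take $H(w,a,b,u_0)=u_0$, which gives a single teacher.

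**The posterior is spread out.** Let $P_0$ be the law of the training data when each $O_i$ is instead drawn from $p(\cdot\mid W_i)$, independently of the block and the tables. The likelihood ratio with respect to $P_0$ factorizes over blocks. Fix a block $l$, with true parameter $(\theta^*,\beta^*)$. Its factor is
$$\Lambda_{\theta\beta}=\prod_{i:S_i=l}\frac{p(O_i\mid W_i,A_{i\theta},B_{i\theta\beta})}{p(O_i\mid W_i)} .$$
Let $\bar\Lambda$ be the average of $\Lambda_{\theta\beta}$ over $(\theta,\beta)$. The posterior probability of $\theta$ is
$$v(\theta)=\frac{\sum_\beta\Lambda_{\theta\beta}}{MN\bar\Lambda}.$$

Evaluate $\iota_{j,i}$ at the table entries that generated observation $i$, and put $\Sigma_j=\sum_{i:S_i=l}\iota_{j,i}$. We use three facts.

- We have $\Lambda_{\theta^*\beta^*}=e^{\Sigma_2}$. By Lemma C.2, $\Sigma_j\le(1-\varepsilon)d_j/m$ for both $j$, except with probability $32\varepsilon$.
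- Condition on the parameter and on $(S_i,W_i,A_{i\theta^*},O_i)_i$. For $\beta\ne\beta^*$, the entries $B_{i\theta^*\beta}$ with $S_i=l$ are still independent, with laws $p(b\mid W_i,A_{i\theta^*})$. Thus $\Lambda_{\theta^*\beta}$ has conditional mean $e^{\Sigma_1}$. By Markov's inequality, $\sum_{\beta\ne\beta^*}\Lambda_{\theta^*\beta}\le Ne^{\Sigma_1}/\varepsilon$, except with probability $\varepsilon$.
- Given the $S_i$, the variable $\bar\Lambda$ is the density, with respect to $P_0$, of the prior-averaged law of the data in block $l$. Hence $\Pr[\bar\Lambda\le\varepsilon]\le\varepsilon$.

With probability at least $1-34\varepsilon$, therefore,
$$v(\theta^*)\le\frac{e^{\Sigma_2}}{\varepsilon MN}+\frac{e^{\Sigma_1}}{\varepsilon^2M}\le4\varepsilon^{-2}e^{-\varepsilon d_{\rm x}/m}.$$
Let $\mathcal L$ be the set of indices whose posterior probability is at most the right side. The event
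$$\mathcal A=\{\theta^*\in\mathcal L,\ v(\mathcal L)\ge\varepsilon\}$$
has probability at least $1-35\varepsilon$. Given the training data and $\mathcal A$, the law $(v_\theta)$ of $\theta^*$ satisfies
$$\max_\theta v_\theta\le s:=4\varepsilon^{-3}e^{-\varepsilon d_{\rm x}/m}.$$

**The risk at a test point.** Condition on the training data, on $\mathcal A$, and on the test point lying in block $l$. At the test point, put
$$r_\theta=\frac{p(X_0\mid W,A_\theta)}{p(X_0\mid W)},\qquad F_\theta=F(W,A_\theta,X_0).$$
Let $\bar F$ be the scheme's mean of $Y$ given $(W,X_0)$. The posterior mean of the target $F_{\theta^*}$ is
$$\widehat F=\frac{\sum_\theta v_\theta r_\theta F_\theta}{\sum_\theta v_\theta r_\theta}.$$
The triple $(W,A_{\theta^*},X_0)$ has the same law as in the scheme. By Eq. (9), every predictor has conditional risk at least
$$\mathbf E\phi(F_{\theta^*})-\mathbf E\phi(\widehat F)\ge J-\omega(\mathbf E\|\widehat F-\bar F\|). \tag{13}$$

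Let $\mathbf E_0$ denote expectation when $X_0$ and $T$ are independent given $W$. The true law of $(W,T,X_0)$ has density $\sum_\theta v_\theta r_\theta$ with respect to this law. Thus
$$\mathbf E\|\widehat F-\bar F\|=\mathbf E_0\Big\|\sum_\theta v_\theta\xi_\theta\Big\|,\qquad\xi_\theta=r_\theta(F_\theta-\bar F).$$
Under $\mathbf E_0$ and given $(W,X_0)$, the $\xi_\theta$ are independent, identically distributed and centered. Also $\|\xi_\theta\|\le2r_\theta$ and $\mathbf E_0r_\theta=1$.

Put $u=\varepsilon d_{\rm x}/(2m)\ge2$. Split $\xi_\theta$ according to whether $r_\theta\le e^u$, and center both parts conditionally. The weighted sum of the first parts has second moment at most $4se^u$. The weighted sum of the second parts has expected norm at most
$$4\,\mathbf E_0\big[r_\theta\mathbf 1\{r_\theta>e^u\}\big]=4\Pr[\log r_{\theta^*}>u]\le\frac{8I(A;X_0\mid W)}u\le\frac{8d_{\rm x}}{nu},$$
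where we used Eq. (12). Hence
$$\mathbf E\|\widehat F-\bar F\|\le4\varepsilon^{-3/2}e^{-\varepsilon d_{\rm x}/(4m)}+\frac{16m}{\varepsilon n}\le C'_\varepsilon\Big(\frac1n+e^{-d_{\rm x}/C'_\varepsilon}\Big)$$
for a sufficiently large $C'_\varepsilon$, because $m\le m_\varepsilon$.

Insert this in Eq. (13), using $\omega(Cx)\le C\omega(x)$ for $C\ge1$. The loss is nonnegative outside $\mathcal A$. Averaging over the training data and over $l$ proves the proposition. ∎

## D Proof of Theorem 5.3

**Part (a).** In any scheme, the chain rule gives
$$I(A;Y\mid W,X)\le I(A;X,U\mid W)+I(A;U,Y\mid W)+I(X;Y\mid W,A,U).$$
The first two terms sum to at most $C(A)/n_-$. By data processing, the third is at most both $I(B;X\mid W,A,U)$ and $I(B;Y\mid W,A,U)$. Averaging these two bounds with weights proportional to $n$ and $n'$ gives
$$I(A;Y\mid W,X)\le\frac{C(A)}{n_-}+\frac{C(A,B)-C(A)}{n+n'}. \tag{14}$$
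The right side increases in both costs, so it is at most $t$ for a feasible scheme. Using $(W,X)$ as the conditioning variable in $\Omega_\phi$ proves the upper bound.

For the lower bound, fix $(W,Z,Y)$ as in the definition of $\Omega_\phi$. We build two schemes, both with constant $B$.

*First scheme.* Let $A=Z$, and let $X$ and $U$ be constant. Both costs equal $n'I(Z;Y\mid W)$, and the value is that of $(W,Z,Y)$.

*Second scheme.* Let $X=(Z_1,\dots,Z_N)$ consist of independent copies of $Z$ given $W$. Let $A$ be an independent uniform index. Draw $Y$ from its conditional law given $(W,Z=Z_A)$, and set $U=Y$. Then $I(A;U,Y\mid W)=0$, and
$$I(A;X,U\mid W)=I(A;Y\mid W,X)\le I(A,X;Y\mid W)=I(Z;Y\mid W).$$
Both costs are therefore at most $nI(Z;Y\mid W)$. By the law of large numbers and the continuity of $\phi$, the value tends to that of $(W,Z,Y)$ as $N\to\infty$.

The two schemes give $V_\phi\ge\Omega_\phi(d_{\rm x}/n')$ and $V_\phi\ge\Omega_\phi(d_{\rm x}/n)$, respectively.

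**Part (b).** Here $J=I(A;Y\mid W,X)$, which is at most $\min\{t,\log k\}$ by Eq. (14).

For the converse, identify the labels with $\mathbb Z_k$. Let $A,\zeta$ be independent and uniform on $\mathbb Z_k$. Each of the following schemes has value $\log k$. Variables that are not mentioned are constant.

| Scheme | $C(A)$ | $C(A,B)$ |
|---|---|---|
| $X=\zeta,\ U=Y=A+\zeta$ | $n\log k$ | $n\log k$ |
| $Y=A$ | $n'\log k$ | $n'\log k$ |
| $B=Y=\zeta,\ X=A+\zeta$ | $0$ | $(n+n')\log k$ |

Use the cheaper of the first two schemes with probability $d_{\rm x}/(n_-\log k)$. Use the third with probability $(d-d_{\rm x})/((n+n')\log k)$, and the constant scheme otherwise. If the two probabilities sum to more than one, normalize them. The mixture is feasible and has value $\min\{t,\log k\}$.

Similarly, mixing a uniform $Z=Y$ with a constant shows that $\Omega_\phi(s)=\min\{s,\log k\}$.

**Part (c).** Fix a feasible scheme and put $F=\mathbf E[Y\mid W,A,X]$. We construct a $K$-valued function $q(W,X)$ with $\|F-q\|_{L^\gamma}\le\Gamma$.

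Draw $Y^\circ$ afresh from the law of $Y$ given $(W,A,U)$. Replacing $Y$ by $Y^\circ$ and $B$ by a constant gives a scheme with both costs equal to $C(A)$. Put $F^\circ=\mathbf E[Y^\circ\mid W,A,X]$ and $q=\mathbf E[Y^\circ\mid W,X]$. Pinsker's inequality and Eq. (14) give
$$\|F^\circ-q\|_{L^2}^2\le2d_{\rm x}/n_- .$$

Next, $F-F^\circ=\mathbf E[D\mid W,A,X]$, where
$$D=\mathbf E[Y\mid W,A,U,X]-\mathbf E[Y\mid W,A,U].$$
Condition on $(W,A,U)$. Let $\mu$ be the law of $B$, and let $\mu_X$ be its law given $X$ as well. Let $h_b$ be the mean of $Y$ given $B=b$, minus the mean of $Y$. By conditional independence, $D=\sum_bh_b(\mu_X(b)-\mu(b))$. Define
$$\xi=\frac12\sum_b\big(\sqrt{\mu_X(b)}-\sqrt{\mu(b)}\big)^2,\qquad\zeta=\frac18\sum_b\|h_b\|^2\big(\mu_X(b)+\mu(b)\big).$$
Both variables lie in $[0,1]$, and the Cauchy–Schwarz inequality gives $\|D\|^2\le32\xi\zeta$. The bound $2\xi\le\mathrm{KL}(\mu_X\|\mu)$ and Pinsker's inequality give
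$$\mathbf E\xi\le\tfrac12I(B;X\mid W,A,U)\le\frac d{2n},\qquad\mathbf E\zeta\le\tfrac12I(B;Y\mid W,A,U)\le\frac d{2n'} .$$

Since $\gamma\ge1$, Hölder's inequality yields
$$\mathbf E(\xi\zeta)^{\gamma/2}\le\mathbf E\big[\xi^{\gamma/2}\zeta^{1-\gamma/2}\big]\le(\mathbf E\xi)^{\gamma/2}(\mathbf E\zeta)^{1-\gamma/2}.$$
The same holds with $\xi$ and $\zeta$ exchanged. Assigning the exponent $\gamma/2$ to the larger sample bounds $\|D\|_{L^\gamma}$ by the second term of Eq. (8). Thus $\|F-q\|_{L^\gamma}\le\Gamma$.

By Eq. (9), approximating $q$ from $K^\circ$ if necessary,
$$J\le L\,\mathbf E\|F-q\|^\gamma\le L\Gamma^\gamma .$$

For Seq-BregMU, apply this construction to the scheme of Appendix B. Its budgets are $(d_{\rm x}/\rho,d/\rho)$, so $\|F-q\|_{L^\gamma}\le\rho^{-1/\gamma}\Gamma$. Eqs. (9) and (11) then give
$$\mathbf E\,r(\nu_W)\le L\big(\rho^{-1/\gamma}\Gamma+2\eta+4\delta\big)^\gamma .$$
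Lemma B.1 completes the proof.

**Part (d).** Here $\ell_\phi(y,q)\le2|y-q|^\gamma$, so part (c) gives the upper bound.

A random sign with mean $s$ has KL divergence at most $s^2$ from a uniform sign. Take a uniform sign $Z$ and a sign $Y$ with $\mathbf E[Y\mid Z]=sZ$. This shows that $\Omega_\phi(s^2)\ge s^\gamma$ for $s\in[0,1]$. By part (a), $V_\phi\ge(d_{\rm x}/n_-)^{\gamma/2}$.

Now let $A,B,\xi,\xi'$ be independent signs with means $0,0,s,s'$, and put $X=AB\xi$ and $Y=B\xi'$. This scheme has $C(A)=0$, $C(A,B)\le ns^2+n's'^2$, and value $(ss')^\gamma$.

Use it with probability $\mu=\min\{1,d/(2n_-)\}$, and use the constant scheme otherwise. Of $s$ and $s'$, set the one belonging to the smaller sample to $1$, and the other to $\sqrt{d/(2\mu n_+)}\le1$. The mixture is feasible and has value $\mu^{1-\gamma/2}(d/(2n_+))^{\gamma/2}$. The larger of the two lower bounds is at least an absolute constant times $\Gamma^\gamma$. ∎

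## E Proofs of the Corollaries

*Proof of Corollary 5.2.* The additive statement follows from Eq. (5), because $V_\phi\le\omega(2)$ and $\rho\to1$.

Let $Z=Y$ be uniform on two points of $\mathcal Y$, and mix this with a constant. Strict convexity gives $\Omega_\phi(s)\ge c_\phi\min\{1,s\}$ for some $c_\phi>0$. By Eq. (6), $V_\phi\ge c_\phi\min\{1,d_{\rm x}/n\}$. Under the additional assumptions, and for fixed $\varepsilon$, the remainder in Eq. (5) is
$$O\big((\log n)/n\big)=o\big(\min\{1,d_{\rm x}/n\}\big).$$
Letting $\varepsilon\downarrow0$ proves the claim. ∎

*Proof of Corollary 5.4.* (a) A model with at most $e^{d_{\rm x}}$ students and $e^{d_{\rm u}}$ pairs is contained in a product of the required sizes. Conversely, such a product has at most $e^{d_{\rm x}+d_{\rm u}}$ pairs. Thus
$$R_\phi(d_{\rm x},d_{\rm u})\le R_\phi^\times(d_{\rm x},d_{\rm u})\le R_\phi(d_{\rm x},d_{\rm x}+d_{\rm u}).$$
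By monotonicity and Eq. (4), $V_\phi(d_{\rm x},d_{\rm x}+d_{\rm u})\le(1+d_{\rm x}/d_{\rm u})V_\phi(d_{\rm x},d_{\rm u})$. Now apply Corollary 5.2.

(b) The upper bound follows from Theorem 5.1(a). For the lower bound, first note that
$$R^\times_\phi(d_{\rm x},d_{\rm u})\ge R_\phi(d_{\rm u},d_{\rm u})\ge(1-o(1))\,\Omega_\phi(d_{\rm u}/n').$$
Next apply Proposition C.1 to the second scheme in the proof of Theorem 5.3(a), which has $U=Y$. Treating the remainder as in Corollary 5.2, we obtain a model with one teacher, at most $e^{d_{\rm x}}$ students, and Bayes risk at least
$$(1-o(1))\,\Omega_\phi(d_{\rm x}/n). \tag{15}$$
The claim follows because the nonnegative concave function $\Omega_\phi$ is subadditive.

(c) The upper bound follows from Theorem 5.1(a) and Eq. (7) with $d=d_{\rm x}+d_{\rm u}$. If $d_{\rm x}=o(d_{\rm u})$, the lower bound follows from part (a).

Suppose that $n\le n'$, and put $t=d_{\rm x}/n+d_{\rm u}/(n+n')$. It suffices to treat subsequences along which $d_{\rm x}/(nt)$ converges to some $\mu\in[0,1]$. Assume first that $0<\mu<1$. Put $\mu_1=\mu$ and $\mu_2=1-\mu$, fix $\varepsilon\in(0,1)$, and set
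$$n_j=\lceil(1+\varepsilon)\mu_jn\rceil,\qquad n'_j=\lceil(1+\varepsilon)\mu_jn'\rceil .$$
We use two problems.

- For sample sizes $(n_1,n_1')$, Eq. (15) gives a problem with one teacher and at most $e^{(1-\varepsilon)d_{\rm x}}$ students. Its Bayes risk is at least $(1-o(1))\min\{\log k,(1-\varepsilon)d_{\rm x}/n_1\}$.
- For sample sizes $(n_2,n_2')$, Proposition C.1 and Eq. (7) give a problem with at most $e^{\varepsilon\min(d_{\rm x},d_{\rm u})}$ students and $e^{d_{\rm u}}$ pairs. Its Bayes risk is at least $(1-o(1))\min\{\log k,d_{\rm u}/(n_2+n_2')\}$.

Both Bayes risks are at least $(1-2\varepsilon-o(1))\min\{\log k,t\}$.

Place the two problems on disjoint domains, with masses $\mu_1,\mu_2$ and independent priors. The combined model has at most $e^{d_{\rm x}}$ students and $e^{d_{\rm u}}$ teachers. With probability tending to one, problem $j$ receives at most $(n_j,n_j')$ samples. Having fewer samples cannot lower its Bayes risk, and the samples of the other problem are independent of its parameter. The combined Bayes risk is therefore at least
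$$(1-2\varepsilon-o(1))\min\{\log k,t\}.$$
If $\mu\in\{0,1\}$, use only the problem of mass one. Letting $\varepsilon\downarrow0$ completes the proof. ∎
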